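# Optimal sequential stochastic blackbox optimization without smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work studies how many evaluations of a noisy $L_0$-Lipschitz blackbox in $n$ variables are needed to bring the gradient of the Gaussian-smoothed objective below $\epsilon$ in a single run. For a smooth blackbox, Audet, Bigeon, Couderc and Kokkolaras give $O(n^6\epsilon^{-7/2})$ evaluations under local convexity and $O(n^{9/2}\epsilon^{-7/2})$ under convexity. The best first-order techniques lead to the order $n\epsilon^{-2}$, multiplied either by logarithms or by a factor that grows with the smoothness constant. A sequential algorithm with a matrix-weighted momentum is proposed, whose cost for small $\epsilon$ is $O(nL_0^2/\epsilon^2)$ with an absolute constant. Smoothness of the blackbox is relaxed to weak convexity. For convex Lipschitz blackboxes the bound is uniform, up to an additive term that is polynomial in $n$ and polylogarithmic in the other parameters. The algorithm evaluates each sample at no more than four points. Lower bounds show that the leading term is optimal and that no two-point method attains it uniformly.

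**Mathematics Subject Classification:** 90C15, 90C56, 90C25, 90C60

## 1 Introduction

The problem under study is
$$\min_{x\in\mathbb R^n} f(x),\qquad f(x):=\mathbb E_\xi[F(x,\xi)],$$
where the distribution of $\xi$ is unknown and only values of $F$ are available. As in [1], one sample $\xi$ may be evaluated at several points, and every value is counted. For $\beta>0$ and a standard Gaussian vector $u$, let $f^\beta(x):=\mathbb E[f(x+\beta u)]$. The goal is to return, in a single run, a point $\hat x$ such that
$$\mathbb P\big(\|\nabla f^\beta(\hat x)\|\le\epsilon\big)\ge1-\delta. \tag{1}$$

### 1.1 Related work

The sequential stochastic optimization (SSO) algorithm of [1] uses two-point Gaussian estimators [13]. Its main result [1, Theorem 4.17] supposes that $F$ and $\nabla F$ are $L$-Lipschitz and ends with $\beta\approx\epsilon/(L\sqrt n)$. The stated cost is $O(n^6(L/\epsilon)^{7/2})$ if the iterates reach a ball on which $f^\beta$ is convex, and $O(n^{9/2}(L/\epsilon)^{7/2})$ in the convex case. For the error in function value, two-point methods attain the optimal order $n/\epsilon^2$ [7, 15].

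The best results on the gradient norm concern first-order oracles, and finite differences multiply their cost by $n$. Recursive regularization, introduced by Allen-Zhu [2] and developed in [6, 8], gives $\epsilon^{-2}$ times a polylogarithmic factor, which is cubic in [8]. Foster et al. [8] also show that one logarithm is unavoidable if each sample provides a single gradient. Lee and Kim [10] recently removed the logarithms by evaluating two gradients per sample. Their bound is $O((L_0^2+L_1^2\rho^2)/\epsilon^2)$, where $\rho$ bounds the initial distance, and it requires sample gradients that are $L_1$-Lipschitz in mean square.

For nonsmooth convex $F$, Areces, Duchi and Sommers [3] show that $O(nL_0^2/\epsilon^2)$ *samples* suffice for stationarity. Their estimator is the exact minimizer of a randomly tilted empirical objective, so this result does not bound the number of evaluations.

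### 1.2 Motivation

A sequential method solves subproblems on smaller and smaller balls. The logarithms appear because each subproblem estimates the gradient again to accuracy $\epsilon$. Variance reduction avoids this when sample gradients at nearby points are close, which may fail at every scale for a nonsmooth blackbox.

Two observations replace smoothness here. First, along a direction in which the objective is nearly flat, convexity of the samples forces their directional derivatives to be nearly constant. Second, a flat direction remains flat on smaller balls, while a rough estimate suffices in the other directions. It is therefore enough to measure each direction accurately once, when it becomes flat.

### 1.3 Contributions

- A Sequential Matrix-Momentum (SMM) algorithm is developed. The accurate measurements at subproblem $i$ are allocated by a matrix $Q_{i-1}-Q_i$, and the traces of these matrices sum to at most $n$.
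- Both bounds of [1] are replaced by $O(nL_0^2/\epsilon^2)$ for small $\epsilon$, without differentiability of $F$ (Theorem 4.9). This term contains neither the logarithms of [2, 6, 8] nor the quantity $L_1\rho$ of [10].
- The order $nL_0^2/\epsilon^2$ is proved optimal, and two-point methods such as SSO are proved to need an additional logarithm in the worst case (Theorem 5.2).

Several tools are borrowed: recursive regularization [2], the exchange procedure for barycentric spanners [4], the recursive momentum of [5] (which has scalar weights), control variates [9], and a self-bounding argument in the style of [16]. The new elements are the variance bounds of Section 4.1.2 and the matrix momentum built on them.

Section 2 gives the assumptions and the estimator, and Section 3 the algorithm. The upper bounds are proved in Section 4 and the lower bounds in Section 5. Section 6 concludes.

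## 2 Gaussian gradient estimator

Throughout, $\mathcal B(x,r)$ is a closed Euclidean ball, $e_1,\dots,e_n$ is the standard basis, $\|h\|_A^2=h^TAh$, and $C$ denotes absolute constants.

**Assumption 1.** $F$ is measurable, each $F(x,\cdot)$ is integrable, and each $F(\cdot,\xi)$ is $L_0$-Lipschitz.

**Assumption 2.** For some $\mu\ge0$, each $F(\cdot,\xi)+\frac\mu2\|\cdot\|^2$ is convex.

**Assumption 3.** $f^\beta$ is convex on $\mathcal B(x^*,\rho)$, where $x^*$ is a local minimizer of $f^\beta$. The starting point satisfies $\|x^0-x^*\|\le\vartheta\rho$ with $\vartheta<1$.

Assumption 2 holds with $\mu=L_1$ under the smoothness assumption of [1], and with $\mu=0$ for any convex blackbox. Assumption 3 is the counterpart of the local convexity assumption of [1]. There it is imposed on the iterates of SSO after an initial phase, and here it is imposed on $x^0$. If $f^\beta$ is convex and has a minimizer, it holds with $\vartheta=1/3$ for a suitable $\rho$.

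Dividing $F$, $\mu$ and $\epsilon$ by $L_0$, the algorithm and its analysis are written for $L_0=1$ and $\epsilon\le1$. Set
$$\varphi:=f^\beta,\qquad H(x):=F(x+\beta u,\xi),\qquad G(x):=\nabla H(x).$$
By Rademacher's theorem, $G(x)$ exists almost surely for each $x$. Expectations of expressions in $H$ and $G$ are taken over one common fresh pair $(u,\xi)$, with all points held fixed.

For $h\ne0$ and $e=h/\|h\|$, draw independently $\xi$, a standard Gaussian vector $u_\perp$ in $e^\perp$, and the norm $\chi$ of a standard Gaussian vector in $\mathbb R^3$. Define $d(x,0):=0$ and
$$d(x,h):=\|h\|\,\frac{F(x+\beta u_\perp+\beta\chi e,\xi)-F(x+\beta u_\perp-\beta\chi e,\xi)}{2\beta\chi}.$$
A related estimator appears in [17]. The four-point estimator $d(x,y,h):=d(x,h)-d(y,h)$ uses the same draw in both terms. All other draws are independent.

**Lemma 2.1.** *Under Assumption 1:*

1. *$\|G(x)\|\le1$, $\mathbb E G(x)=\nabla\varphi(x)$, and $\nabla\varphi$ is $1/\beta$-Lipschitz.*
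2. *$d(x,h)$ and $d(x,y,h)$ are conditional expectations of $\langle G(x),h\rangle$ and $\langle G(x)-G(y),h\rangle$. They therefore have the same means as these variables and no larger second moments, and $|d(x,h)|\le\|h\|$.*

*Proof.* 1. Differentiate under the expectation, and use $\nabla^2\varphi(x)e=\beta^{-1}\mathbb E[G(x)\langle u,e\rangle]$.

2. Let $U$ be uniform on $[-1,1]$ and independent of the draw. A coordinate of a uniform point on the unit sphere of $\mathbb R^3$ has this law, so $u=u_\perp+\chi Ue$ is standard Gaussian. Integration over $U$ gives $d(x,h)=\mathbb E[\langle G(x),h\rangle\mid\xi,u_\perp,\chi]$. The same identity at $y$ gives the claim for $d(x,y,h)$. ∎

## 3 A Sequential Matrix-Momentum (SMM) algorithm

The algorithm solves $\ell$ *plain* subproblems $i=1-\ell,\dots,0$, followed by $K$ *momentum* subproblems $i=1,\dots,K$. Subproblem $i$ has a center $c_i$ and a radius $r_i$, with $r_{i+1}=r_i/4$. Its domain and regularizer are
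$$X_i:=\mathcal B(c_i,2r_i),\qquad R_i(x):=\sum_{j=1-\ell}^i\frac{\eta_j}{2r_j}\|x-c_j\|^2 .$$
For $\delta\le1/2$, the tolerances are
$$(\eta_i,\delta_i):=\Big(\frac{\epsilon}{16\ell},\frac\delta{4\ell}\Big)\ \text{ if } i\le0,\qquad(\eta_i,\delta_i):=\Big(\frac{\epsilon}{32i^2},\frac{\delta}{16i^2}\Big)\ \text{ if } i\ge1,$$
so that $\sum_i\eta_i\le\epsilon/8$. With $\Lambda:=\ln(2/\delta)$ and a large absolute constant $C_0$, the momentum subproblems also use
$$\gamma:=n^{-5/2}K^{-10},\qquad\nu_i:=\gamma+\mu r_i,\qquad M_i:=ni^3,\qquad q:=C_0\Lambda/\epsilon^2 .$$

Two standard routines are called. The routine $\mathrm{SA}_i(\psi,\alpha,\delta')$ minimizes $\varphi+\psi$ on $X_i$ to accuracy $\alpha r_i$ with failure probability $\delta'$, for a known convex function $\psi$ (Appendix A). The *median* of a list of vectors is the member at the center of the smallest ball that contains more than half of the list. At subproblem $i$, medians are taken over $\lceil8\ln(1/\delta_i)\rceil$ independent copies.

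### 3.1 The inner algorithms

The first algorithm builds a basis from long chords between near-minimizers of $\varphi$ on $X_i$.

> **Algorithm 1: basis of flat directions for subproblem $i$**
>
> Every call to $\mathrm{SA}_i$ uses $\alpha=\gamma/2$ and $\delta'=\delta_i/(3n^2\log_2(8/\gamma))$.
>
> 1. Set $z=\mathrm{SA}_i(0)$ and $p_l^\pm=z+\frac\gamma8(c_i\pm2r_ie_l-z)$ for $l=1,\dots,n$.
> 2. Let $B$ have columns $b_l=(p_l^+-p_l^-)/r_i$, and let $w_l$ be the rows of $B^{-1}$.
> 3. For each $l$, compute $x_l^\pm=\mathrm{SA}_i(\mp\gamma\langle w_l,\cdot\rangle)$ and $t_l=\langle w_l,x_l^+-x_l^-\rangle/r_i$.
> 4. If some $t_l\ge2$, set $p_l^\pm=z+\frac2{t_l}(x_l^\pm-z)$ for one such $l$ and go to step 2.
> 5. Return $B_i=B$ and $a_i=\frac1{2n}\sum_l(p_l^++p_l^-)$.

The second is a stochastic gradient method in this basis. It receives a matrix $Q_i$ and a momentum vector $m_i$ that estimates $(I-Q_i)\nabla\varphi(a_i)$.

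> **Algorithm 2: solution of subproblem $i$**
>
> Set $S_i=1040n\nu_i+M_i^{-2}$, $s=\min\{\frac1{32n},\frac{\eta_i}{2304S_i}\}$, $T=\lceil\frac{18\cdot2304\,n}{s\eta_i}\rceil$ and $\zeta_1=0$. For $t=1,\dots,T$:
>
> 1. At $x_t=a_i+r_iB_i\zeta_t$, form the vector $g_t$ with entries
> $$g_{t,l}=\langle m_i+\nabla R_i(x_t),b_l\rangle+d(x_t,a_i,b_l)+d(a_i,Q_ib_l).$$
> 2. Let $\zeta_{t+1}$ be the projection of $\zeta_t-sg_t$ on $\{\zeta:a_i+r_iB_i\zeta\in X_i\}$.
>
> Return the average of $x_1,\dots,x_T$.

### 3.2 The SMM algorithm

> **Algorithm 3: SMM**
>
> **Initialization.** Set $c_{1-\ell}=x^0$, $r_{1-\ell}=\rho/3$, $m_0=0$ and $Q_0=I$.
>
> **Search step (optional, with $\ell=0$).** From $x_1=x^0$, make $T=\lceil1/\epsilon\rceil$ steps $x_{t+1}=x_t-T^{-3/4}\sum_ld(x_t,e_l)e_l$. Reset $c_1$ to the average of $x_1,\dots,x_T$, and $r_1$ to $\min\{(1-\vartheta)\rho/4,\ n^{-5/2}/\mu\}$.
>
> **Plain subproblems.** For $i=1-\ell,\dots,0$, set $c_{i+1}=\mathrm{SA}_i(R_i,\eta_i/32,\delta_i)$.
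>
> **Momentum subproblems.** For $i=1,\dots,K$:
>
> 1. Run Algorithm 1 and set $Q_i=\big(I+\sum_{j=1}^iM_j^2B_jB_j^T\big)^{-1}$.
> 2. Set $U_1=0$. For $i\ge2$, let $U_i$ be the median of averages, each over $\lceil C_0n^{5/2}i^4\nu_i/\eta_i^2\rceil$ copies of $\sum_ld\big(a_i,a_{i-1},(I-Q_{i-1})e_l\big)e_l$.
> 3. Write $Q_{i-1}-Q_i=\sum_l\lambda_lo_lo_l^T$ with $o_l$ orthonormal and $\lambda_l>0$. Set $V_i=\sum_l\lambda_l\bar d_lo_l$, where $\bar d_l$ averages $q_l=\lceil q\lambda_l\rceil$ copies of $d(a_i,o_l)$.
> 4. Set $m_i=m_{i-1}+U_i+V_i$. Let $c_{i+1}$ be the median of outputs of Algorithm 2.
>
> Return $\hat x=c_{K+1}$.

The vector $U_i$ carries the earlier measurements from $a_{i-1}$ to $a_i$, and $V_i$ adds the new ones. The matrices $Q_i$ decrease, and their definition gives
$$0\preceq I-Q_i\preceq I,\qquad I-Q_i\preceq\sum_{j=1}^iM_j^2B_jB_j^T,\qquad B_i^TQ_iB_i\preceq M_i^{-2}I. \tag{2}$$

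## 4 Convergence analysis

One subproblem is analyzed first, and the whole sequence afterwards. Table 1 shows how the results fit together.

**Table 1.** Workflow of the analysis.

| Role | Preliminary result | Intermediate result | Main result |
|---|---|---|---|
| Basis | Proposition 4.1 | Lemma 4.2 | |
| Variance | Lemma 4.3 | Proposition 4.4 | |
| Bias | Lemma 4.5 | Proposition 4.6 | |
| Convergence | Proposition 4.7 | Proposition 4.8 | Theorem 4.9 |

### 4.1 Convergence of the inner algorithms

#### 4.1.1 Preliminary results

The following facts are known.

**Proposition 4.1.**

1. *(See [11] and Appendix A.) If $\varphi$ is convex on $X_i$, $\alpha\le1$ and $\delta'\le1/2$, then $\mathrm{SA}_i(\psi,\alpha,\delta')$ meets its specification with $Cn\alpha^{-2}\ln(2/\delta')$ evaluations.*
2. *([12]) If each of $k$ independent vectors is within $t$ of a fixed point with probability at least $3/4$, their median is within $3t$ of it with probability at least $1-e^{-k/8}$.*
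3. *([14, Theorems 3.4 and 3.5]) Let $(Y_k)$ be a martingale in $\mathbb R^n$ with $Y_0=0$. If its increments have norm at most $b$ and their conditional second moments sum to at most $v$ almost surely, then $\mathbb P(\max_k\|Y_k\|\ge t)\le2e^{-t^2/(2v+2bt/3)}$. If the $k$th increment has norm at most a constant $b_k$, this probability is at most $2e^{-t^2/(2\sum b_k^2)}$.*

Define the normalized gap, the momentum error and the objective of subproblem $i$ by
$$\Delta_i(x):=\frac{\varphi(x)-\min_{X_i}\varphi}{r_i},\qquad v_i:=m_i-(I-Q_i)\nabla\varphi(a_i),\qquad\Phi_i:=\varphi+\langle v_i,\cdot\rangle+R_i,$$
with $v_i:=0$ for $i\le0$. Let $x_i^*$ be the minimizer of $\Phi_i$ on $X_i$.

Subproblem $i$ is called *well posed* if:

- $X_i\subset X_{i-1}\subset\dots\subset X_{1-\ell}$, and $\varphi$ is convex on $X_{1-\ell}$;
- $\|v_{i-1}\|\le\epsilon/4$;
- $\varphi+\langle v_{i-1},\cdot\rangle+R_i$ has a stationary point $y_i\in\mathcal B(c_i,r_i)$.

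In that case $\Phi_i$ is $\eta_i/r_i$-strongly convex on $X_i$, and
$$\|\nabla R_i\|\le\epsilon/4\ \text{ on }X_i,\qquad\|\nabla\varphi(y_i)\|\le\epsilon/2,\qquad\Delta_j(y_i)\le2\epsilon\ \text{ for }j\le i. \tag{3}$$

The following *standing hypothesis* applies in the rest of Section 4.1. The index satisfies $1\le i\le K$ and all subproblems up to $i$ are well posed. All earlier random operations have *succeeded*, meaning that the conclusions stated for them in this section hold. Finally,
$$8\epsilon\le\gamma,\qquad\mu r_1\le n^{-5/2}. \tag{4}$$
Probabilities are conditional on the past unless stated otherwise. Condition (4) implies
$$\sum_{i=1}^Kn^{5/2}i^9\nu_i\le1+\sum_{i\ge1}i^94^{1-i}\le C. \tag{5}$$

**Lemma 4.2.** *Algorithm 1 always uses at most $Cn^8K^{20}\ln^2(2nK)\Lambda$ evaluations, and $\|b_l\|\le4$. With probability at least $1-\delta_i$, for all $l$ and all $p,p'\in X_i$,*
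$$\Delta_i(p_l^+)+\Delta_i(p_l^-)\le4\gamma,\qquad\Big\|B_i^{-1}\frac{p-p'}{r_i}\Big\|_\infty\le3+\frac{\Delta_i(p)+\Delta_i(p')}\gamma. \tag{6}$$

*Proof.* All points $p_l^\pm$ lie in $X_i$, so $\|b_l\|\le4$ and $|\det B|\le4^n$. Initially $B=\frac\gamma2I$. An exchange gives $\langle w_l,b_l^{\rm new}\rangle=2$, so it doubles $\det B$. There are thus at most $n\log_2(8/\gamma)$ exchanges and $3n^2\log_2(8/\gamma)$ calls. Proposition 4.1.1 gives the cost and shows that all calls succeed with probability at least $1-\delta_i$.

On this event, adding the guarantees for $x_l^+$ and $x_l^-$ gives
$$\Delta_i(x_l^+)+\Delta_i(x_l^-)-\gamma t_l\le\Delta_i(p)+\Delta_i(p')-\gamma\langle w_l,p-p'\rangle/r_i+\gamma. \tag{7}$$
At termination $t_l<2$. Applying (7) to $(p,p')$ and to $(p',p)$ proves the second part of (6).

For the first part, note that $\Delta_i(z)\le\gamma/2$, so initially $\Delta_i(p_l^\pm)\le\gamma$. Taking $p=p'$ to be a minimizer of $\varphi$ in (7) gives $\Delta_i(x_l^+)+\Delta_i(x_l^-)\le\gamma(t_l+1)$. By convexity, the two gaps after an exchange sum to at most $\gamma+2\gamma(t_l+1)/t_l\le4\gamma$. ∎

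#### 4.1.2 Bound on the variance term

The next lemma is the only place where Assumption 2 is used.

**Lemma 4.3.** *For $x\in X_i$, let $A_i(x):=\langle\nabla\varphi(x),x-a_i\rangle/r_i+32\nu_i$. Then*
$$\mathbb E\|B_i^T(G(x)-G(a_i))\|_1\le2nA_i(x),\qquad\|B_i^T\nabla\varphi(x)\|_1\le2nA_i(x).$$

*Proof.* For $p\in X_i$, let $D(p)=H(p)-H(x)-\langle G(x),p-x\rangle$. Assumption 2 gives $D(p)\ge-8\mu r_i^2$. Hence
$$\mathbb E|D(p)|\le\mathbb ED(p)+16\mu r_i^2\le r_i\Delta_i(p)+\langle\nabla\varphi(x),x-p\rangle+16\mu r_i^2 .$$
Let $Z$ be the vector with entries $Z_l=(H(p_l^+)-H(p_l^-))/r_i$. It does not depend on $x$, and
$$Z_l-\langle G(x),b_l\rangle=\big(D(p_l^+)-D(p_l^-)\big)/r_i .$$
Sum over $l$, and use (6) and the definition of $a_i$, to obtain
$$\mathbb E\|Z-B_i^TG(x)\|_1\le2n\langle\nabla\varphi(x),x-a_i\rangle/r_i+32n\nu_i .$$
At $x=a_i$ the right side equals $32n\nu_i$, so the triangle inequality proves the first claim. The second follows from Jensen's inequality and $\|\mathbb EZ\|_1\le4n\gamma$. ∎

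This bound extends to the directions found in all earlier subproblems.

**Proposition 4.4.** *If $y\in X_i$ and $\|\nabla\varphi(y)\|\le\epsilon$, then*
$$\mathbb E\|G(y)-G(a_i)\|^2_{I-Q_i}\le Cn^{5/2}i^4\nu_i .$$

*Proof.* Let $b=(p^+-p^-)/r_j$ be a column of $B_j$, with $1\le j\le i$. The points $\tilde p^\pm=y_i+\frac{r_i}{4r_j}(p^\pm-y_i)$ lie in $X_i$, and $(\tilde p^+-\tilde p^-)/r_i=b/4$. Convexity gives $\Delta_i(\tilde p^\pm)\le\Delta_i(y_i)+\Delta_j(p^\pm)/4$. These two gaps sum to at most $4\epsilon+\gamma\le2\gamma$, so (6) gives $\|B_i^{-1}b\|_\infty\le20$.

Let $g=G(y)-G(a_i)$. It follows that $\|B_j^Tg\|\le20\sqrt n\,\|B_i^Tg\|_1$. By (2) and $\|g\|\le2$,
$$\|g\|^2_{I-Q_i}\le2\|g\|_{I-Q_i}\le2\sum_{j=1}^iM_j\|B_j^Tg\|\le40n^{3/2}i^4\|B_i^Tg\|_1 .$$
Lemma 4.3 concludes, since $A_i(y)\le4\epsilon+32\nu_i\le33\nu_i$. ∎

#### 4.1.3 Bound on the bias term

The momentum error satisfies $v_i=v_{i-1}+\tau_i+\sigma_i$, where $\tau_1=0$ and
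$$\tau_i:=U_i-(I-Q_{i-1})\big(\nabla\varphi(a_i)-\nabla\varphi(a_{i-1})\big),\qquad\sigma_i:=V_i-(Q_{i-1}-Q_i)\nabla\varphi(a_i).$$

**Lemma 4.5.** *For $C_0$ large enough:*

1. *If $i\ge2$, then with probability at least $1-2\delta_i$, $\|\tau_i\|\le\eta_i/128$ and $\|B_{i-1}^T\sigma_i\|_1\le\eta_i/512$.*
2. *Outside one event of probability at most $\delta/4$ for the whole run, $\|\sigma_1+\dots+\sigma_i\|\le\eta_1/128$ for every $i$ such that the standing hypothesis holds when $V_i$ is drawn.*

*Proof.* 1. By Lemma 2.1, the vector averaged in $U_i$ has mean $(I-Q_{i-1})(\nabla\varphi(a_i)-\nabla\varphi(a_{i-1}))$. Its second moment is at most
$$\mathbb E\|G(a_i)-G(a_{i-1})\|^2_{I-Q_{i-1}}\le2\mathbb E\|G(y_i)-G(a_i)\|^2_{I-Q_i}+2\mathbb E\|G(y_i)-G(a_{i-1})\|^2_{I-Q_{i-1}} .$$
This is at most $Cn^{5/2}i^4\nu_i$, by Proposition 4.4 and $\nu_{i-1}\le4\nu_i$. Chebyshev's inequality and Proposition 4.1.2 give the bound on $\tau_i$ with probability at least $1-\delta_i$.

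Next, $\sigma_i$ is a sum of independent centered terms. For each $l$, there are $q_l$ terms of the form
$$\frac{\lambda_l}{q_l}\big(d(a_i,o_l)-\langle\nabla\varphi(a_i),o_l\rangle\big)o_l. \tag{8}$$
After multiplication by $B_{i-1}^T$, such a term has norm at most $2\lambda_l\|B_{i-1}^To_l\|/q_l$. By (2), the squares of these bounds sum to at most
$$\frac4q\operatorname{tr}\big(B_{i-1}^T(Q_{i-1}-Q_i)B_{i-1}\big)\le\frac{4n}{qM_{i-1}^2}.$$
Proposition 4.1.3 and $\|\cdot\|_1\le\sqrt n\|\cdot\|$ give, with probability at least $1-\delta_i$,
$$\|B_{i-1}^T\sigma_i\|_1\le(i-1)^{-3}\sqrt{8\ln(2/\delta_i)/q}\le\eta_i/512 .$$

2. Form a martingale from the terms (8) of the successive subproblems. Stop it before the first $V_i$ at which the standing hypothesis fails. Its increments have norm at most $2/q$.

Fix a path, and let $i$ be the last subproblem included. The conditional second moments sum to at most $1/q$ times
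$$\sum_{j=1}^i\mathbb E\|G(a_j)\|^2_{Q_{j-1}-Q_j}\le2\mathbb E\|G(y_i)\|^2_{I-Q_i}+2\sum_{j=1}^i\mathbb E\|G(y_i)-G(a_j)\|^2_{I-Q_j} .$$
The first term on the right comes from a telescoping sum and is at most $2$. Since $y_i\in X_j$ for all $j\le i$, Proposition 4.4 and (5) bound the second term by $C$. This bound holds on every path. Proposition 4.1.3 with $t=\eta_1/128$ therefore gives a probability at most $2e^{-q\epsilon^2/C}\le\delta/4$. ∎

The error $\sigma_i$ may be much larger than the tolerance $\eta_i$. It is nearly orthogonal to the flat directions, however, so it moves the solution very little.

**Proposition 4.6.** *If the conclusions of Lemma 4.5 hold up to index $i$, then $\|v_i\|\le\epsilon/4$, $\Delta_i(x_i^*)\le2\epsilon$ and $\|x_i^*-y_i\|\le r_i/4$.*

*Proof.* First, $\|v_i\|\le(\eta_1+\sum_j\eta_j)/128\le\epsilon/4$. By (3), $\Phi_i-\varphi$ is then $\epsilon/2$-Lipschitz on $X_i$, which gives $\Delta_i(x_i^*)\le2\epsilon$.

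Let $h=(x_i^*-y_i)/r_i$, so that $\|h\|\le4$. Since $\nabla\Phi_i(y_i)=\tau_i+\sigma_i$ and $\langle\nabla\Phi_i(x_i^*),h\rangle\le0$, strong convexity yields
$$\eta_i\|h\|^2\le|\langle\tau_i,h\rangle|+|\langle\sigma_i,h\rangle| .$$
The first term is at most $\eta_i/32$, and so is the second when $i=1$. When $i\ge2$, (3) and $\varphi(x_i^*)\le\varphi(y_i)+2\epsilon r_i$ give $\Delta_{i-1}(x_i^*)+\Delta_{i-1}(y_i)\le5\epsilon\le\gamma$. Then (6) at index $i-1$ gives $\|B_{i-1}^{-1}h\|_\infty\le16$, so $|\langle\sigma_i,h\rangle|\le16\|B_{i-1}^T\sigma_i\|_1\le\eta_i/32$. In both cases $\|h\|^2\le1/16$. ∎

#### 4.1.4 Convergence of Algorithm 2

**Proposition 4.7.** *With probability at least $1-\delta_i$, $\|c_{i+1}-x_i^*\|\le r_i/4$.*

*Proof.* By the definition of $v_i$, the conditional mean of $g_t$ is $\bar g_t=B_i^T\nabla\Phi_i(x_t)$. The conditional second moment of $g_t$ has three parts, which are bounded using Lemmas 2.1 and 4.3.

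- The entries of $B_i^T\nabla\varphi(x_t)$ are at most $4$ in absolute value, and $\|\nabla\Phi_i-\nabla\varphi\|\le\epsilon/2$. Thus $\|\bar g_t\|^2\le16nA_i(x_t)+8n\epsilon^2$.
- The entries of $B_i^T(G(x_t)-G(a_i))$ are at most $8$ in absolute value. Thus the four-point terms have total variance at most $16nA_i(x_t)$.
- The last terms have total variance at most $\mathbb E\|B_i^TQ_iG(a_i)\|^2\le M_i^{-2}$, by (2).

Since $A_i(x_t)\le\langle\bar g_t,\zeta_t\rangle+2\epsilon+32\nu_i$, it follows that
$$\mathbb E\|g_t\|^2\le32n\,\mathbb E\langle\bar g_t,\zeta_t\rangle+S_i. \tag{9}$$
Let $W=\sum_t\mathbb E\|g_t\|^2$. Projections are nonexpansive, so every feasible $\zeta$ satisfies
$$\sum_t\mathbb E\langle\bar g_t,\zeta_t-\zeta\rangle\le\frac{\|\zeta\|^2}{2s}+\frac{sW}2. \tag{10}$$
With $\zeta=0$, (9) and (10) give $W\le16nsW+TS_i$, and hence $W\le2TS_i$.

Now take $\zeta=B_i^{-1}(x_i^*-a_i)/r_i$. Convexity and (6) give $\Delta_i(a_i)\le2\gamma$, and Proposition 4.6 gives $\Delta_i(x_i^*)\le\gamma$. Thus $\|\zeta\|_\infty\le6$ by (6). By (10) and convexity, the output $\bar x$ satisfies
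$$\frac{\eta_i}{2r_i^2}\mathbb E\|\bar x-x_i^*\|^2\le\frac{\mathbb E\Phi_i(\bar x)-\Phi_i(x_i^*)}{r_i}\le\frac{18n}{sT}+sS_i\le\frac{\eta_i}{1152}.$$
By Markov's inequality, $\|\bar x-x_i^*\|\le r_i/12$ with probability at least $3/4$. Proposition 4.1.2 concludes. ∎

### 4.2 Convergence of the SMM algorithm

The preceding results are now chained along the sequence of subproblems.

**Proposition 4.8.** *Suppose that the first subproblem is well posed, and that either $K=0$ or (4) holds. With probability at least $1-0.92\,\delta$,*
$$\|\nabla\varphi(\hat x)\|\le\epsilon/2+r_{K+1}/\beta .$$
*Apart from the search step, the number of evaluations is always at most*
$$C\Lambda\big((1+\ell)^4n\epsilon^{-2}+n^8K^{21}\ln^2(2+nK)\big).$$

*Proof.* Suppose that subproblem $i$ is well posed and that all operations up to its end succeed. Then
$$\|x_i^*-y_i\|\le r_i/4,\qquad\|c_{i+1}-x_i^*\|\le r_i/4,\qquad\|v_i\|\le\epsilon/4 .$$
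For $i\ge1$, this follows from Propositions 4.6 and 4.7. For $i\le0$, $x_i^*=y_i$, and the second bound follows from strong convexity and the accuracy $\eta_ir_i/32$.

Hence $\|c_{i+1}-c_i\|\le3r_i/2$ and $X_{i+1}\subset X_i$. Let $y_{i+1}$ minimize $\Phi_i+\frac{\eta_{i+1}}{2r_{i+1}}\|\cdot-c_{i+1}\|^2$ on $X_i$. Comparing its value with that of $x_i^*$ gives $\|y_{i+1}-c_{i+1}\|\le\|x_i^*-c_{i+1}\|\le r_{i+1}$. This point is interior to $X_i$, and therefore stationary. So subproblem $i+1$ is well posed.

By induction, (3) holds at index $K+1$, and Lemma 2.1.1 gives the gradient bound. The probability that a first failure occurs is at most $\delta/4+\delta/4+4\sum_{i\ge1}\delta_i<0.92\,\delta$.

The evaluations are counted as follows, using $\eta_i\le\nu_i$ and $\ln(2/\delta_i)\le C\Lambda\ln(2i)$ for $i\ge1$.

- The plain subproblems cost at most $C\ell^4n\Lambda/\epsilon^2$.
- The bases cost at most $K$ times the bound of Lemma 4.2.
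- The vectors $V_i$ cost at most $2\sum_i\big(q\operatorname{tr}(Q_{i-1}-Q_i)+n\big)\le2nq+2nK$.
- The vectors $U_i$ cost at most $Cn\Lambda\epsilon^{-2}\sum_in^{5/2}i^8\nu_i\ln(2i)$.
- One call to Algorithm 2 costs $6nT\le Cn^2S_i/\eta_i^2$. All calls together cost at most $Cn\Lambda\epsilon^{-2}\sum_i(n^2i^4\nu_i+i^{-2})\ln(2i)$.

By (5), the last two sums are bounded by absolute constants. ∎

The main theorem is stated with $L_0$ restored.

**Theorem 4.9.** *Let Assumptions 1–3 hold, let $0<\epsilon\le L_0$ and $0<\delta\le1/2$, and set*
$$\kappa:=\Big\lceil\log_2\Big(n+1+\frac{L_0\rho}{\beta\epsilon}\Big)\Big\rceil .$$
*In each case below, one run of the SMM algorithm achieves (1) with at most $N$ evaluations and at most four evaluations per sample. The constant $C$ is absolute.*

*(i) If $\vartheta\le1/3$, then*
$$N=C\ln\frac2\delta\left(\frac{nL_0^2}{\epsilon^2}\ln^4\Big(2+\frac{n^{5/2}\mu\rho}{L_0}\Big)+n^8\kappa^{24}\right).$$

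*(ii) If $\vartheta\le1/3$ and every $F(\cdot,\xi)$ is convex, then*
$$N=C\ln\frac2\delta\left(\frac{nL_0^2}{\epsilon^2}+n^8\kappa^{24}\right).$$

*(iii) Fix $F$, $x^0$, $\rho$, $\delta$ and any $\vartheta<1$. Let $\beta=\beta(\epsilon)$ satisfy $\ln(1/\beta)=O(\ln(1/\epsilon))$ and $\sup|f^\beta-f|=o(\epsilon)$ as $\epsilon\to0$. Suppose that Assumption 3 holds for these values of $\beta$, where $x^*$ may depend on $\beta$. Then, for all sufficiently small $\epsilon$,*
$$N=C\,\frac{nL_0^2}{\epsilon^2}\ln\frac2\delta .$$

*Proof.* Take $L_0=1$.

(i) Omit the search step. The first ball $\mathcal B(x^0,2\rho/3)$ contains $x^*$ and lies in $\mathcal B(x^*,\rho)$. The minimizer of $\varphi+R_{1-\ell}$ on this ball is no farther from $x^0$ than $x^*$ is. So the first subproblem is well posed.

If $8\epsilon\le n^{-5/2}\kappa^{-10}$, choose $K=\kappa$ and $\ell=\lceil\log_4(1+n^{5/2}\mu\rho)\rceil$. Then (4) holds. Otherwise choose $K=0$ and $\ell=\kappa$, for which the cost is at most $C\Lambda n\kappa^4/\epsilon^2\le C\Lambda n^6\kappa^{24}$. In both cases $r_{K+1}\le\beta\epsilon/2$, and Proposition 4.8 gives the result.

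(ii) This is (i) with $\mu=0$.

(iii) Use the search step, with $\ell=0$ and $K=\kappa=O(\ln(1/\epsilon))$. For small $\epsilon$, (4) holds and $r_{K+1}\le\beta\epsilon/2$. The search step and the additive term of Proposition 4.8 cost $o(\epsilon^{-2})$. It remains to show that subproblem 1 is well posed with probability tending to one. The radius $r:=r_1$ does not depend on $\epsilon$.

Let $s=T^{-3/4}$, and let $g_k$ be the estimators of the search step, so that $\mathbb E\|g_k\|^2\le1$. As long as $x_1,\dots,x_t\in\mathcal B(x^*,\vartheta\rho+r)$, convexity gives
$$\|x_{t+1}-x^*\|^2+2s\sum_{k\le t}\big(\varphi(x_k)-\varphi(x^*)\big)\le(\vartheta\rho)^2+s^2\sum_{k\le t}\|g_k\|^2-2s\sum_{k\le t}\langle g_k-\nabla\varphi(x_k),x_k-x^*\rangle .$$
The second term on the right has mean at most $T^{-1/2}$. The third, stopped at the exit from the ball, is a martingale with second moment at most $4\rho^2T^{-1/2}$. By the inequalities of Markov and Doob, with probability tending to one their sum stays below $r^2$. On this event no exit occurs, and
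$$\|c_1-x^*\|\le\vartheta\rho+r,\qquad0\le\varphi(c_1)-\varphi(x^*)\le\rho^2T^{-1/4}. \tag{11}$$
In particular $X_1\subset\mathcal B(x^*,\rho-r)$.

Let $y$ minimize $\varphi+R_1$ on $X_1$. Suppose that, along a sequence $\epsilon\to0$, there are points $c_1$ satisfying (11) for which $\|y-c_1\|>r$. Pass to a subsequence with $c_1\to\bar c$ and $x^*\to\bar x$. Since $\varphi\to f$ uniformly, $f(\bar c)=f(\bar x)$, and this value is the minimum of $f$ on $\mathcal B(\bar x,\rho-r/2)$. Eventually $\bar c\in X_1\subset\mathcal B(\bar x,\rho-r/2)$, so
$$\frac{\epsilon}{64r}\big(\|y-c_1\|^2-\|\bar c-c_1\|^2\big)\le\varphi(\bar c)-\varphi(y)\le f(\bar c)-f(y)+o(\epsilon)\le o(\epsilon).$$
Thus $\|y-c_1\|\to0$, a contradiction. For small $\epsilon$, (11) therefore implies that subproblem 1 is well posed. ∎

Three comments are in order. First, the conditions on $\beta$ in (iii) cover the choice made in [1]. An $L_1$-Lipschitz gradient gives $|f^\beta-f|\le L_1\beta^2n/2=O(\epsilon^2)$ for $\beta\approx\epsilon/(L\sqrt n)$. It also gives $\|\nabla f-\nabla f^\beta\|\le L_1\beta\sqrt n$, so $\hat x$ is $O(\epsilon)$-stationary for $f$ itself. Without smoothness, $\beta=\epsilon^a$ is allowed for every $a>1$.

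Second, the gain over the first-order techniques concerns high accuracy. The leading term dominates in (ii) when $\epsilon\le L_0n^{-7/2}\kappa^{-12}$, and the threshold on $\epsilon$ in (iii) depends on the blackbox. At any accuracy, the choice $K=0$ in the proof of (i) costs $O(n\kappa^4L_0^2/\epsilon^2)$ for fixed $\delta$. That choice is ordinary recursive regularization.

Third, Table 2 compares the leading terms. When $F$ is smooth and $L_1\rho$ is comparable to $L_0$, the bound derived from [10] is smaller than the uniform bound (i) by a power of $\ln n$. The improvement over [10] concerns large or infinite $L_1\rho$.

**Table 2.** Leading terms for small $\epsilon$ and fixed confidence. Rows marked † are first-order bounds multiplied by $n$.

| Method | Sample functions | Objective | Evaluations |
|---|---|---|---|
| SSO [1] | smooth | locally convex | $n^6(L/\epsilon)^{7/2}$ |
| SSO [1] | smooth | convex | $n^{9/2}(L/\epsilon)^{7/2}$ |
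| Recursive regularization† [2, 6, 8] | Lipschitz | convex | $nL_0^2\epsilon^{-2}\cdot\mathrm{polylog}$ |
| Lee and Kim† [10] | smooth | convex | $n(L_0^2+L_1^2\rho^2)\epsilon^{-2}$ |
| Theorem 4.9 (ii) | Lipschitz, convex | convex | $nL_0^2\epsilon^{-2}$ |
| Theorem 4.9 (iii) | Lipschitz, weakly convex | locally convex | $nL_0^2\epsilon^{-2}$ |

## 5 Lower bounds

The algorithms of this section are randomized and work in rounds. In each round some points are chosen from the past observations, and $F$ is evaluated at them with one fresh sample. At most $N$ values are requested in total. SSO and SMM both have this form. The proof combines the coordinatewise testing argument of [7] with the noisy search construction of [8].

Let $\xi=(\xi_0,\dots,\xi_n)$ have independent entries with density $\alpha^{-1}\cos^2(\pi t/(2\alpha))$ on $[-\alpha,\alpha]$, where $\alpha=L_0/(2\sqrt n)$. Mutual information is denoted by $\mathcal I$.

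**Lemma 5.1.** *If $Y$ is independent of $\xi$ and takes finitely many values on a polygonal curve of length $\lambda$, then $\mathcal I(Y;\xi+Y)\le\pi^2\lambda^2/\alpha^2$.*

*Proof.* Let $p_y$ be the density of $\xi+y$, and let $\bar p$ be the maximum of $p_y$ over the values of $Y$. The information is at most the largest of the divergences
$$\mathrm{KL}\Big(p_y\,\Big\|\,\frac{\bar p}{\int\bar p}\Big)\le\int\Big(p_y\ln\frac{p_y}{\bar p}-p_y+\bar p\Big)\le\int\frac{(\bar p-p_y)^2}{\bar p}\le4\int\big(\sqrt{\bar p}-\sqrt{p_y}\big)^2 .$$
The derivative of $\sqrt{p_0}$ in any unit direction has $L^2$ norm $\pi/(2\alpha)$. The difference $\sqrt{\bar p}-\sqrt{p_y}$ is bounded by the integral along the curve of the absolute derivative of $y'\mapsto\sqrt{p_{y'}}$. By Minkowski's inequality, its $L^2$ norm is at most $\lambda\pi/(2\alpha)$. ∎

**Theorem 5.2.** *Let $\epsilon\le L_0/24$ and $J:=\lfloor\rho/(24\epsilon/L_1+3\beta\sqrt n)\rfloor\ge2$. Consider the blackboxes whose sample functions are convex, $L_0$-Lipschitz and have $L_1$-Lipschitz gradients, and which satisfy Assumption 3 with $x^0=0$ and $\vartheta=1/3$. If an algorithm achieves (1) with $\delta=1/10$ on all of them, then:*

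*(i) $N\ge nL_0^2/(C\epsilon^2)$;*

*(ii) if it uses at most two points per round, $N\ge nL_0^2\ln J/(C\epsilon^2)$.*

*Proof.* Set $\omega=8\epsilon/\sqrt n$ and $w=\omega/L_1$. Define $h$ by $h(0)=0$ and $h'(t)=\max\{-1,\min\{1,t/w\}\}$. The derivative of its Gaussian smoothing is odd, nondecreasing, and larger than $1/2$ for $t\ge w+\beta$. The two statements use, respectively,
$$F(x,\xi)=s\xi_0+\sum_{l=1}^n\big[(\xi_l+\theta_l)x_l+\omega h(x_l)\big]\quad\text{and}\quad F(x,\xi)=s\xi_0+\sum_{l=1}^n\big[\xi_lx_l+\omega h(x_l-\theta_l)\big],$$
with $s=6J\rho\sqrt n$. The parameters $\theta_l$ are independent. In the first family they are uniform on $\{\pm\omega/2\}$. In the second they are uniform on a centered grid of $J$ points with spacing $2(w+\beta)$. Both families are convex and $L_1$-smooth, with Lipschitz constant at most $L_0/2+12\epsilon\le L_0$. In both, $f^\beta$ has a minimizer of norm at most $\sqrt nJ(w+\beta)\le\rho/3$.

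*Information needed.* Estimate $\theta_l$ by the value with sign opposite to $\hat x_l$ in the first family, and by the grid point nearest to $\hat x_l$ in the second. A wrong estimate implies $|\partial_lf^\beta(\hat x)|\ge\omega/2$. So at most $n/16$ estimates are wrong when $\|\nabla f^\beta(\hat x)\|\le\epsilon$, and the average error probability is at most $1/16+1/10<1/6$.

Let $J'$ be the number of values of $\theta_l$, and let $\mathcal T$ be the transcript, including the algorithm's own randomness. The binary entropy at $1/6$ is below $\frac23\ln2$. Fano's inequality and the independence of the $\theta_l$ therefore give
$$\sum_l\mathcal I(\theta_l;\mathcal T\mid\theta_{-l})\ge\frac n6\ln J'. \tag{12}$$

*Information obtained.* Fix a round with points $x^1,\dots,x^k$, and condition on the past and on $\theta_{-l}$. Let $P$ be the orthogonal projector of $\mathbb R^{n+1}$ on the span of the vectors $(s,x^j)$. In the first family, the observed values are a known function of $\xi+\theta_lPe_l$.

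In the second family, let $k\le2$. The function $t\mapsto h(t-\theta_l)-h(t)$ is $2$-Lipschitz, bounded by $\rho$, and constant on each side of $[-\rho,\rho]$. It agrees at the queried coordinates $x_l^j$ with an affine function $b_0+b_1t$, where $|b_1|\le2$. Moreover $|b_0|\le3\rho$, because a nonzero slope is needed only if the segment between these coordinates meets $[-\rho,\rho]$. The observed values are thus a known function of $\xi+\omega P(b_1e_l+b_0e_0/s)$. Join the $J$ possible shifts in increasing order of $b_1$.

In both families, the shifts lie on a polygonal curve of length at most $\lambda_l=\omega(4\|Pe_l\|+n^{-1/2})$. Since $P$ has rank at most $k$, $\sum_l\lambda_l^2\le34k\omega^2$. By Lemma 5.1 and the chain rule, the left side of (12) is at most
$$34\pi^2\omega^2N/\alpha^2\le C\epsilon^2N/L_0^2 .$$
Both statements follow. ∎

For fixed $n$, $L_1$ and $\rho$, and for the value of $\beta$ used in [1], $J$ is of order $1/\epsilon$. By Theorem 4.9 (ii), the worst-case complexity of this class is then $\Theta(nL_0^2/\epsilon^2)$ as $\epsilon\to0$. Every two-point method, including SSO with any choice of parameters, is worse by at least a factor of order $\ln(1/\epsilon)$.

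## 6 Concluding remarks

A sequential algorithm was presented that finds an $\epsilon$-stationary point of a smoothed, locally convex objective with $O(nL_0^2/\epsilon^2)$ evaluations for small $\epsilon$. This order is optimal, and differentiability of the blackbox is not required. The saving comes from a momentum that keeps each accurate directional measurement valid in all later subproblems.

The result concerns evaluation complexity, and no numerical performance is claimed. The algorithm needs the constants of Assumptions 1–3, and the exponents in the additive term $n^8\kappa^{24}$ have not been optimized. Reducing this term, and deciding whether three evaluations per sample suffice, are left open.

## Appendix A. Proof of Proposition 4.1.1

Write $X=X_i$ and $r=r_i$. The routine starts at $x_1\in\arg\min_X\psi$, sets $s=r/\sqrt T$, and iterates
$$g_t=\sum_ld(x_t,e_l)e_l,\qquad x_{t+1}=\arg\min_{x\in X}\Big\{\langle g_t,x\rangle+\psi(x)+\frac{\|x-x_t\|^2}{2s}\Big\}.$$
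It returns the average $\bar x$ of $x_1,\dots,x_T$. Let $p$ minimize $\varphi+\psi$ on $X$. Optimality of $x_{t+1}$ gives
$$\langle g_t,x_t-p\rangle+\psi(x_{t+1})-\psi(p)\le\frac{\|x_t-p\|^2-\|x_{t+1}-p\|^2}{2s}+\frac s2\|g_t\|^2 .$$
Sum over $t$, and use $\psi(x_1)\le\psi(x_{T+1})$ and convexity, to obtain
$$T\big[(\varphi+\psi)(\bar x)-(\varphi+\psi)(p)\big]\le8r\sqrt T+\frac r{2\sqrt T}\sum_t\|g_t\|^2+\sum_t\langle\nabla\varphi(x_t)-g_t,x_t-p\rangle .$$

Given the past, the entries of $g_t$ are independent, lie in $[-1,1]$, and have second moments summing to at most $1$. Since $e^z\le1+2z$ on $[0,1]$, the conditional mean of $e^{\|g_t\|^2}$ is at most $e^2$. By Hoeffding's lemma, each term of the last sum has conditional moment generating function at most $\lambda\mapsto e^{8\lambda^2r^2}$.

Hence, with probability at least $1-\delta'$, the two sums are at most $2T+\ln(2/\delta')$ and $r\sqrt{32T\ln(2/\delta')}$. The choice $T=\lceil C\alpha^{-2}\ln(2/\delta')\rceil$ gives accuracy $\alpha r$ with $2nT$ evaluations. ∎
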